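# How Long Incremental Performance Monitoring Lasts with the Squared Euclidean Cost: Sharp Worst-Case Exponents in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case error of IUPM, which estimates a classifier's accuracy without new labels by composing optimal transport couplings. Suppose that the features lie in a bounded subset of $\mathbb R^d$, the probability of a binary label is Lipschitz, and each step moves the feature distribution by at most $\varepsilon$ in Wasserstein-1 distance. With Euclidean-cost couplings, the error is known to stay small for order $1/\varepsilon$ steps. The published implementation uses the squared Euclidean cost. For exact, unregularized couplings with this cost, we show that the worst-case horizon has order $\varepsilon^{-1}$ for $d=1$, $\varepsilon^{-7/13}$ for $d=2$, and $\varepsilon^{-1/2}$ for $d\ge3$, up to logarithmic factors when $d=2,3$. For $d\ge2$, a constant error can occur while the total drift tends to zero, the final distribution equals the initial one, and the method's uncertainty stays below its intervention threshold.

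## 1 INTRODUCTION

A deployed classifier often has to be evaluated long after its last labels were collected. Koebler et al. (2025) propose Incremental Uncertainty-aware Performance Monitoring (IUPM) for this task. It couples consecutive feature distributions by optimal transport and carries the initial labels along the resulting chain. Their Theorem 1 bounds the error after $T$ steps by $LT\varepsilon$, where $L$ is a Lipschitz constant for the labels and $\varepsilon$ bounds the drift per step.

That theorem uses a single cost function for the Lipschitz condition, the drift and the couplings. Their experiments compute every IUPM coupling with the squared Euclidean cost (their Appendix C). A Lipschitz condition for this cost is very restrictive: it forces the label probability to be constant on any connected open set shared by two consecutive supports. It is therefore natural to keep the usual Euclidean assumptions and ask how much of the guarantee extends to quadratic couplings.

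A standard inequality gives the bound $LT\sqrt\varepsilon$. Whether it is tight is a question about the whole chain. To attain it, many consecutive couplings must push mass in consistent directions while the distribution hardly changes. The answer depends on the dimension. Our contributions, for binary labels, a bounded domain and exact couplings, are as follows:

- We show that $\min\{1,T\sqrt\varepsilon\}$ is the worst-case error for $L=1$, small $\varepsilon$ and $T$ above an absolute constant. This holds up to a constant factor for $d\ge4$ and a logarithmic factor for $d=3$.
- We prove the bound $O((T^{13}\varepsilon^7)^{1/15})$ in the plane, and construct planar shifts with constant error after $\varepsilon^{-7/13}\log^9(1/\varepsilon)$ steps. The exponent $7/13$ is therefore sharp.
- We show that for $d\ge2$ these failures can occur without triggering any labeling intervention, with $L$ depending only on the intervention threshold.

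## 2 BACKGROUND AND RELATED WORK

**Gradual shifts.** Gradual domain adaptation controls the target error through distances between consecutive domains (Kumar et al., 2020; He et al., 2024). Koebler et al. (2025) obtain a corresponding result for performance estimation. Our examples do not contradict their theorem. They show that it needs the coupling cost to match the cost in the assumptions. We know of no earlier bounds for mismatched costs beyond the elementary ones in Proposition 1.

**Stability and holonomy.** Stability theory controls a single quadratic coupling under perturbations of its marginals; see Ford (2026) and the references there. Composing optimal maps around a loop of distributions can rearrange mass. Abdelgalil and Georgiou (2024, 2026) study this holonomy for Gaussians and prove density theorems in the smooth case. We ask how many steps a macroscopic rearrangement takes when each step is small only in Wasserstein-1 distance.

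**Critical sets and edge-squared metrics.** Our paths use the folding of Peano (1890). They are finite relatives of the arc of critical points of Whitney (1935); see also Besicovitch and Schoenberg (1961). Lemma 4 is in the spirit of planar Morse–Sard theorems (Bourgain et al., 2013). One step of its proof adapts the comparison between edge-squared and nearest-neighbor metrics (Cohen et al., 2015; Chu et al., 2020).

**Optimal transport.** We write $\mathcal W_1(\mu,\nu)$ for the minimum of $\mathbb E|X-X'|$ over couplings of $\mu$ and $\nu$. A coupling is *quadratic* if it minimizes $\mathbb E|X-X'|^2$. We use Birkhoff's theorem and linear programming duality for assignments (Peyré and Cuturi, 2019). We also use cyclical monotonicity: any finitely many pairs in the support of a quadratic coupling form an optimal assignment (Villani, 2009, Theorem 5.10).

## 3 INCREMENTAL MONITORING WITH QUADRATIC COUPLINGS

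**Problem Setup.** Let $\mathcal X\subset\mathbb R^d$ be a closed ball of diameter 1. At time $t$, the features have law $\mu_t$ on $\mathcal X$, and the label at $x$ equals 1 with probability $\eta_t(x)$. The following is the gradual Lipschitz smoothness of Koebler et al. (2025) for the Euclidean metric.

**Definition 1.** A shift is *$(L,\varepsilon)$-smooth* if, for $t=1,\dots,T$,
$$\mathcal W_1(\mu_{t-1},\mu_t)\le\varepsilon,\qquad |\eta_t(x)-\eta_{t-1}(x')|\le L|x-x'|$$
for all $x\in\operatorname{supp}\mu_t$ and $x'\in\operatorname{supp}\mu_{t-1}$.

Let $X_0,\dots,X_T$ be a Markov chain with marginals $\mu_t$ whose consecutive pairs are quadratic couplings. IUPM replaces $\eta_t$ by $\hat\eta_t(x)=\mathbb E[\eta_0(X_0)\mid X_t=x]$. We give it exact access to $\eta_0$ and every $\mu_t$, so there is no sampling error.

For a classifier $f:\mathcal X\to\{0,1\}$, let $\mathcal L_t$ and $\hat{\mathcal L}_t$ be its zero-one risks under $\eta_t$ and $\hat\eta_t$. With $\sigma=2f-1$,
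$$\hat{\mathcal L}_T-\mathcal L_T=\mathbb E\big[\sigma(X_T)\big(\eta_T(X_T)-\eta_0(X_0)\big)\big].\tag{1}$$
Let $\mathcal E_d(T,\varepsilon)$ be the supremum of $|\hat{\mathcal L}_T-\mathcal L_T|$ over all $(1,\varepsilon)$-smooth shifts, classifiers and quadratic couplings.

**Proposition 1.** *For every $d$, $\mathcal E_d(T,\varepsilon)\le\min\{1,T\sqrt\varepsilon\}$. Moreover, $\mathcal E_1(T,\varepsilon)=\min\{1,T\varepsilon\}$.*

**Worst-Case Estimation Error.** Our lower bounds need neither changing labels nor adversarial tie-breaking.

**Definition 2.** A *closed example* is a shift and a classifier with the following properties:

- Every $\mu_t$ is uniform on a finite set, and $\mu_T=\mu_0$.
- All $\eta_t$ equal one $L$-Lipschitz function on $\mathcal X$, and $f$ is its Bayes classifier.
- Every quadratic coupling in the chain is unique and is a bijection.

In a closed example, coupling $\mu_0$ directly to $\mu_T$ gives the exact risk. Throughout, $c,C,T_0,\varepsilon_0$ denote positive absolute constants.

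**Theorem 1.** *For $T\ge T_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$\mathcal E_d(T,\varepsilon)\ge c\min\{1,T\sqrt\varepsilon\}\quad(d\ge4),\qquad \mathcal E_3(T,\varepsilon)\ge c\min\Big\{1,\frac{T\sqrt\varepsilon}{\log(1/\varepsilon)}\Big\}.$$
*Both bounds are attained by closed examples.*

In the plane, the elementary bound cannot be attained over long periods.

**Theorem 2.** *(a) For all $T\ge1$ and $\varepsilon>0$,*
$$\mathcal E_2(T,\varepsilon)\le C\,(T^{13}\varepsilon^7)^{1/15}.$$
*(b) If $0<\varepsilon\le\varepsilon_0$ and $T\ge\varepsilon^{-7/13}\log^9(1/\varepsilon)$, then $\mathcal E_2(T,\varepsilon)\ge c$, and a closed example attains this bound.*

Fix a sufficiently small absolute constant $c_0>0$. The *horizon* $\tau_d(\varepsilon)$ is the least $T$ with $\mathcal E_d(T,\varepsilon)\ge c_0$.

**Corollary 1.** *For $0<\varepsilon\le\varepsilon_0$, the horizon satisfies the following bounds up to constant factors.*

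| Dimension | Lower bound | Upper bound |
|---|---|---|
| $d=1$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| $d=2$ | $\varepsilon^{-7/13}$ | $\varepsilon^{-7/13}\log^9(1/\varepsilon)$ |
| $d=3$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}\log(1/\varepsilon)$ |
| $d\ge4$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |

**Uncertainty and Labeling Interventions.** IUPM requests labels when the mean standard deviation of its predicted loss exceeds a threshold $\theta$, which is $0.1$ in the published experiments. In our setting this quantity is
$$\mathcal U_t=\mathbb E\sqrt{\hat\eta_t(X_t)(1-\hat\eta_t(X_t))}.$$

**Corollary 2.** *For every $\theta>0$ there is an $L$ with the following property. For all $d\ge2$ and $0<\varepsilon\le\varepsilon_0$, some closed $(L,\varepsilon)$-smooth example with $T=\lceil\varepsilon^{-7/13}\log^9(1/\varepsilon)\rceil$ has*
$$|\hat{\mathcal L}_T-\mathcal L_T|\ge c,\qquad \max_{t\le T}\mathcal U_t\le\theta.$$
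*For $d\ge4$ one may take $T=\lceil\varepsilon^{-1/2}\rceil$.*

On these same examples, Euclidean-cost couplings give error at most $LT\varepsilon$, which tends to zero with $\varepsilon$. All proofs are in Appendix A.

## 4 THE WORST-CASE SHIFTS

This section describes the constructions informally.

**Three or more dimensions.** Place $N$ equal masses along a path, and move one of them from the start to the end. The Wasserstein-1 distance is $O(1/N)$. If the path has no shortcuts for the squared cost, a quadratic coupling instead advances every mass by one position. The spare mass can then return around the outside, and the operation can be repeated. We fold the path so that its hops have length about $N^{-1/2}$ and a constant fraction of it consists of long straight rows. The displacements then add up.

**The plane.** The plane has too little room for that many well-separated rows, which is the basis of Theorem 2(a). The extremal construction uses a path with short rows, together with *shuttles* that carry mass between different parts of it. A shuttle connects to one part at a time, through sparse rails that are cheap to extend and retract. It therefore never creates a shortcut.

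Up to logarithms, the construction has $\rho^3$ masses and diameter $\rho^{7/4}$, and the ends of the path are $\rho^{3/2}$ apart. After normalization the drift per step is $\rho^{-13/4}$. Crossing the domain takes $\rho^{7/4}$ steps, which gives the exponent $7/13$.

## 5 CONCLUSION

We have determined, in every dimension, the exponent of the worst-case horizon of IUPM with quadratic couplings under Euclidean smoothness assumptions. The linear guarantee extends only to dimension one. In higher dimensions, retaining it requires a different coupling, such as the Euclidean-cost one, or stronger assumptions.

The examples are adversarial and do not describe typical data. Their optimal couplings are unique, so each example persists under sufficiently weak entropic regularization. We do not treat a fixed regularization strength. The logarithmic factors for $d=2,3$ remain open, as does the sharpness of Theorem 2(a) at times well below the horizon.

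## A THEORETICAL PROOFS

Auxiliary symbols are local to each subsection. The constants in $O(\cdot)$ and $\asymp$ are absolute.

### A.1 Proving Proposition 1

Telescoping (1) bounds the error by $\sum_t\mathbb E|X_t-X_{t-1}|$. Since $\mathcal X$ has diameter 1, comparison with a $\mathcal W_1$-optimal coupling gives
$$\mathbb E|X_t-X_{t-1}|^2\le\mathcal W_1(\mu_{t-1},\mu_t).\tag{2}$$
The first claim follows from Cauchy–Schwarz.

On the line, the quadratic coupling is monotone and hence also $\mathcal W_1$-optimal, so the error is at most $T\varepsilon$. For equality, take $\mathcal X=[0,1]$, $\eta(x)=x$, $f=0$, and a point mass at $\min\{1,t\varepsilon\}$. ∎

### A.2 Schedules of Tokens

A *schedule* moves $n$ tokens, which occupy distinct positions at each time. Each step must be *optimal*: matching every token's old position to its new one must minimize the total squared distance. The *price* of a step is $n$ times the $\mathcal W_1$ distance between the two uniform distributions. The reverse of an optimal step is optimal and has the same price.

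A function $\varphi$ on a finite set of *sites* is *admissible* if $|\varphi(z)-\varphi(w)|\le|z-w|^2$ for all sites $z,w$.

**Lemma 1.**

*(a) Let $\varphi$ be admissible, and let $z_0,\dots,z_N$ be distinct sites with $\varphi(z_{i+1})-\varphi(z_i)=|z_{i+1}-z_i|^2$. Suppose that all tokens are on sites, $z_0,\dots,z_{N-1}$ are occupied and $z_N$ is vacant. Advancing these $N$ tokens by one position and fixing the others is an optimal step of price at most $|z_N-z_0|$.*

*(b) A step is optimal if each token's new position is at least as close to its own old position as to any other old position.*

*(c) Let $\varphi$ be admissible on $A$ and on $B$. Suppose that some $v\in A\cap B$ satisfies $\langle z-v,w-v\rangle\le0$ for all $z\in A$ and $w\in B$. Then $\varphi$ is admissible on $A\cup B$.*

*Proof.* In (a), every assignment costs at least the change in the sum of $\varphi$ over occupied sites, and the stated assignment attains this. The two occupied sets differ only in $z_0$ and $z_N$. In (b), every target receives its cheapest source. Part (c) follows from $|z-w|^2\ge|z-v|^2+|v-w|^2$. ∎

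We call the step in (a) an *advance*, and say that the sets in (c) *glue*.

**Lemma 2.** *Suppose that a schedule has $T'$ steps of price at most $p>0$, stays in a set of diameter at most $D$, and ends on its initial set of positions. Suppose that at least $\alpha n$ tokens end with their first coordinate changed by an absolute amount in $[R,2R]$, where $\alpha,R>0$. Then for $T\ge2T'$ and $\varepsilon\ge p/(nD)$, there is a closed $(1,\varepsilon)$-smooth example with error at least $\alpha R/(5D)$.*

*Proof.* Scale by $1/(2D)$ and translate into $\mathcal X$. Split each step $x_i\mapsto y_i$ at the points $v_i=\vartheta x_i+(1-\vartheta)y_i$, with $\vartheta>0$ small. Both resulting steps have $\mathcal W_1$ distance at most $p/(2nD)+\vartheta\le\varepsilon$.

For a permutation $\pi\ne\mathrm{id}$, optimality and distinctness give
$$\sum_i\langle x_i,y_{\pi i}\rangle\le\sum_i\langle x_i,y_i\rangle,\qquad \sum_i\langle x_i,x_{\pi i}\rangle<\sum_i|x_i|^2.$$
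Hence $x_i\mapsto v_i$ is the unique optimal assignment, and in particular the $v_i$ are distinct. The same argument applies to $v_i\mapsto y_i$. By Birkhoff's theorem the couplings are unique. Add constant steps to reach time $T$.

Put $\omega=\pi D/R\ge\pi$ and $\eta(x)=\frac12+\omega^{-1}\sin(\omega x^{(1)}+\chi)$, and let $f$ be the Bayes classifier. Average (1) over a uniform phase $\chi$. A token whose scaled first coordinate changes by $\delta$ contributes
$$\frac1n\cdot\frac{2}{\pi\omega}(1-\cos\omega\delta)\ge0.$$
At least $\alpha n$ tokens have $|\omega\delta|\in[\pi/2,\pi]$. Some phase therefore gives error at least $2\alpha R/(\pi^2D)\ge\alpha R/(5D)$. ∎

### A.3 Proving Theorem 1

It suffices to treat $d=3,4$.

**The path.** Fix an even $m\ge2$. We construct lattice paths $P_l$ with $V_l$ unit hops, each running from the minimal to the maximal corner of its bounding box. The path $P_0$ is a straight *row* from $0$ to $me_1$.

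To obtain $P_{l+1}$, let $k$ be the next coordinate in the cyclic order $2,\dots,d$, and put $g_l=\lceil3\sqrt{V_l}\rceil$. Place three translates of the box of $P_l$ along $e_k$, with gaps $g_l$. The outer boxes carry $P_l$. The middle box carries its reflection in all coordinates other than $k$. Join consecutive copies by straight lattice paths parallel to $e_k$, called wires. Then
$$V_{l+1}=3V_l+2g_l\le g_l^2.$$

We claim that the index along $P_l$ is admissible. It is admissible on a straight lattice path, and on each of the three copies by induction. A wire glues to each adjacent copy. Points on the two different wires have the form $z=a-se_k$ and $w=b+s'e_k$, where $a,b$ are the ends of the middle copy and $s,s'\ge0$ are integers. Since $\langle b-a,e_k\rangle\ge0$,
$$|z-w|^2\ge s^2+|a-b|^2+s'^2\ge s+V_l+s'.$$
Every remaining pair differs by at least $g_l$ in coordinate $k$, and $g_l^2\ge V_{l+1}$. This proves the claim.

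The inequalities $3V_l\le V_{l+1}\le3V_l(1+3V_l^{-1/2})$ give $V_l\asymp3^lm$. The box of $P_l$ has side $m$ in direction $e_1$. Each other side is at most
$$\sum_{i<l}2g_i\,3^{(l-i)/(d-1)}\le8\sqrt{V_l}\sum_{i<l}3^{(l-i)\left(\frac1{d-1}-\frac12\right)}.$$
This is $O(\sqrt{V_l})$ for $d=4$ and $O(l\sqrt{V_l})$ for $d=3$.

Put $\lambda=1$ for $d=4$ and $\lambda=\log(1/\varepsilon)$ for $d=3$. Take $m$ to be the largest even integer not exceeding $\min\{T/C_1,\lambda/\sqrt\varepsilon\}$, with $C_1$ a large constant. Take the least $l$ with $N:=V_l\ge1/\varepsilon$. Then $N\asymp1/\varepsilon$, and the box has diameter at most $D_0=C\lambda/\sqrt\varepsilon$.

**The schedule.** Occupy all sites $z_0,\dots,z_N$ of $P_l$ except the last, and perform an advance. Return the token at $z_N$ to $z_0$ as follows:

1. Move it to $z_N+D_0(1,\dots,1)$.
2. Move it around the box to $z_0-D_0(1,\dots,1)$ in $O(1)$ hops of length at most $D_0$, staying at distance at least $D_0$ from the box.
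3. Move it to $z_0$.

Lemma 1(b) applies to the first two stages and to the reverse of the third.

Repeat the whole operation $m/2$ times. This takes at most $T/2$ steps if $C_1$ is large. The schedule has diameter $D=O(D_0)$ and every price is at most $D$, so we may take $p/(nD)=1/N\le\varepsilon$.

In each of the $3^l$ rows, the first $m/2$ tokens move exactly $m/2$ along the first axis. They form a constant fraction of all tokens. Lemma 2 gives error at least $cm/D_0$, which has order $\min\{1,T\sqrt\varepsilon/\lambda\}$. ∎

### A.4 Proving Theorem 2(a)

Put $\varepsilon_t=\mathcal W_1(\mu_t,\mu_{t+1})$ and $\Delta=\sum_{t<T}\varepsilon_t$. We prove that, in the plane,
$$\mathbb E|X_T-X_0|\le CT^{2/5}\Delta^{7/15}.\tag{3}$$

To see that this suffices, let $(Z_t)$ be a chain of $\mathcal W_1$-optimal couplings with $Z_T=X_T$. Definition 1 gives
$$|\eta_T(X_T)-\eta_0(X_0)|\le\sum_{t=2}^T|Z_t-Z_{t-1}|+|Z_1-X_0|.$$
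The error is therefore at most $2\Delta+\mathbb E|X_T-X_0|$. If $\Delta\le1$, the theorem follows from (3) and $\Delta\le T\varepsilon$. If $\Delta>1$, it is trivial.

It is enough to prove (3) for $n$ equally weighted trajectories $x_i(t)$ with optimal steps, allowing coincident positions. Indeed, $n$ independent copies of the chain have this property by cyclical monotonicity, and both sides of (3) converge almost surely as $n\to\infty$.

Write $H_i(t)=|x_i(t+1)-x_i(t)|$, and choose permutations $\pi_t$ with
$$\frac1n\sum_i|x_i(t)-x_{\pi_ti}(t+1)|=\varepsilon_t.$$

**One step.** Fix $t$ and abbreviate $x_i=x_i(t)$, $y_i=x_i(t+1)$ and $H_i=H_i(t)$. Duality gives numbers $U_i$ with $U_k+H_k^2-U_i\le|x_i-y_k|^2$ for all $i,k$. In particular,
$$|U_i-U_k|\le(|x_i-x_k|+H_i+H_k)^2.\tag{4}$$
The next lemma refines (2) for tokens whose dual values lie in a small set.

**Lemma 3.** *For every set $S\subset\mathbb R$ of finite Lebesgue measure $|S|$,*
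$$\frac1n\sum_i\big|S\cap[U_i,U_i+H_i^2]\big|\le|S|^{1/2}\varepsilon_t.$$

*Proof.* Put $G(u)=|S\cap(-\infty,u]|$. The sum equals $\sum_i[G(U_{\pi_ti}+H_{\pi_ti}^2)-G(U_i)]$. Its $i$th term is at most
$$\min\{|S|,|x_i-y_{\pi_ti}|^2\}\le|S|^{1/2}|x_i-y_{\pi_ti}|.\qquad∎$$

Fix $R\in(0,1]$, and define the 1-Lipschitz function $\nu_t(z)=\min_k(|z-x_k|+H_k)$. A polygonal curve $\Gamma\subset\mathcal X$ is an *$r$-highway at time $t$* if its ends are at least $R$ apart and
$$\int_\Gamma\min\{\nu_t,r\}\,ds\le r^2/2.$$
The pair $(i,t)$ is *$r$-anchored* if $H_i\le r$ and $x_i$ lies within distance $r$ of such a curve.

**Lemma 4.** *For all $r>0$ and all $t$,*
$$\frac1n\sum_{i:\,(i,t)\ r\text{-anchored}}H_i^2\le C(r/R)^{1/2}\varepsilon_t.$$

*Proof.* For $r>R/2$, use (2). Assume $r\le R/2$ and write $\nu=\nu_t$. On a highway we have $\nu\le r$. Otherwise, a subarc of length $r$ starting at a violating point would contribute more than $r^2/2$ to the integral.

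Let $F(z)=U_k$, where $k$ attains the minimum defining $\nu(z)$. By (4),
$$|F(z)-F(z')|\le(\nu(z)+\nu(z')+|z-z'|)^2.\tag{5}$$

Walk between any two points of a highway. From the current point $z$, take a step of arc length $a=\nu(z)+\vartheta$, where $\vartheta>0$, shortening the last step if necessary. By (5), each step changes $F$ by at most $16a^2$. Each complete step contributes at least $a^2/2$ to $\int(\nu+\vartheta)\,ds$, and the last step has $a\le r+\vartheta$. Letting $\vartheta\to0$ shows that $F$ oscillates by at most $32r^2$ on the highway.

Suppose that $i$ is anchored to $\Gamma_i$. By (4), $F$ is within $9r^2$ of $U_i$ at some point of $\Gamma_i$, and hence within $41r^2$ on all of it. If the $r$-neighborhoods of $\Gamma_i$ and $\Gamma_k$ meet, then (5) gives $|U_i-U_k|\le98r^2$.

Choose a maximal family of anchored indices whose values $U_i$ are more than $100r^2$ apart. Their highways have disjoint $r$-neighborhoods. Each neighborhood has area at least $2rR$, and all lie in a disc of radius 1. The family therefore has $O(1/(rR))$ members.

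By maximality, all the anchored intervals $[U_i,U_i+H_i^2]$ lie in a set of measure $O(r/R)$. Apply Lemma 3. ∎

**All steps.** Assume $\Delta>0$, and set $r_0=\Delta^{1/3}$ and $R=T^{2/5}\Delta^{7/15}$. Then
$$\sqrt{T\Delta}=R(R/r_0)^{1/4}.\tag{6}$$
By (2), the mean displacement is at most $\min\{1,\sqrt{T\Delta}\}$. So we may assume $16r_0\le R\le1$.

Following the permutations $\pi_t$ partitions the pairs $(i,t)$ into $n$ *tracks*, each containing one pair per time. Let $\omega(i,t)$ be the track containing $(i,t)$. For this track $\omega$, write $z_\omega(t)=x_i(t)$ and $H_\omega(t)=H_i(t)$. The track lengths $e_\omega=\sum_t|z_\omega(t+1)-z_\omega(t)|$ have mean $\Delta$.

With all time sums over $0,\dots,T-1$, define
$$Q_i=\sum_sH_i(s)^2,\qquad K_i(t)=\sum_sH_{\omega(i,s)}(t)^2,\qquad A_i(r)=\sum_sH_i(s)\min\{e_{\omega(i,s)},r\}.$$
By (2), both $Q_i$ and $T^{-1}\sum_tK_i(t)$ have mean at most $\Delta$ over $i$.

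Call token $i$ *good* if both of these quantities are at most $\kappa=\Delta/R$ and $|x_i(T)-x_i(0)|\ge R$. By Markov's inequality, the other tokens contribute at most $3R$ to the mean displacement. Note that $\kappa\le r_0^2/16$. For $r\ge r_0$, let $\mathcal G_r$ be the set of good tokens with $A_i(r)\le r^2/4$.

On the segment from $x_i(s)$ to $x_i(s+1)$, we have $\nu_t\le H_i(s)+e_\omega+H_\omega(t)$, where $\omega=\omega(i,s)$. Along the whole trajectory of $i$, it follows that
$$\int\min\{\nu_t,r\}\le A_i(r)+\tfrac32Q_i+\tfrac12K_i(t).$$
Thus the trajectory of $i\in\mathcal G_r$ is an $r$-highway whenever $K_i(t)\le r^2/4$. This holds for all but at most $4\kappa T/r^2$ times $t$.

Call a pair $(i,t)$ *used* if $i\in\mathcal G_r$. We claim that each track $\omega$ contains at most
$$\frac{4\kappa T}{r^2}\Big(1+\frac{e_\omega}{r}\Big)\tag{7}$$
used pairs that are not $r$-anchored.

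To prove this, split time into at most $1+e_\omega/r$ intervals, on each of which $z_\omega$ has diameter at most $r$. Consider an interval in which the track contains a used pair $(i,s)$. Let $t$ be any time in the interval with $K_i(t)\le r^2/4$. The trajectory of $i$ is then a highway passing within $r$ of $z_\omega(t)$, and $H_\omega(t)^2\le K_i(t)\le r^2$. The pair of $\omega$ at time $t$ is therefore anchored, which proves (7).

Let $b_\omega\ge0$ be any weights. Apply Cauchy–Schwarz to the anchored used pairs, with Lemma 4, and to the other used pairs, with (2) and (7). Since $\kappa/r^2\le r_0/R\le(r/R)^{1/2}$, both parts carry the factor $C\sqrt{T\Delta}\,(r/R)^{1/4}$. By (6),
$$\frac1n\sum_{i\in\mathcal G_r}\sum_tH_i(t)\,b_{\omega(i,t)}\le CR\Big(\frac r{r_0}\Big)^{1/4}\Big[\frac1n\sum_\omega\Big(1+\frac{e_\omega}r\Big)b_\omega^2\Big]^{1/2}.\tag{8}$$

First take $r=r_0$ and $b_\omega=1$. The bracket is at most 2, so $\mathcal G_{r_0}$ contributes $O(R)$ to the mean displacement.

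Next take $r=2^kr_0$ with $k\ge1$, and $b_\omega=\min\{e_\omega,r\}$. The bracket is at most $2r\Delta=2rr_0^3$. Every $i\in\mathcal G_r\setminus\mathcal G_{r/2}$ has $A_i(r)\ge A_i(r/2)>r^2/16$. Hence
$$\frac{|\mathcal G_r\setminus\mathcal G_{r/2}|}{n}\le CR\,(r_0/r)^{5/4}.$$
Every good token belongs to some $\mathcal G_{2^kr_0}$, and each displacement is at most 1. Summing over $k$ proves (3). ∎

### A.5 Proving Theorem 2(b)

Let $j$ be a large multiple of 3, and put $\rho=2^{4j/3}$ and $q=j^3$. We draw in grid coordinates $(\xi,\zeta)$, which represent the Euclidean point $(\rho\xi,\sqrt{q\rho}\,\zeta)$. The *weight* of a hop is its squared Euclidean length divided by $\rho$. Accordingly, we call $\psi$ admissible if $\rho\psi$ is, that is, if
$$|\psi(z)-\psi(z')|\le\rho(\xi-\xi')^2+q(\zeta-\zeta')^2.\tag{9}$$

**Step 1: The drawing.** A *block* is a box $[0,w]\times[0,h]$ containing a grid path, the *bus*. The bus runs from the lower left to the upper right corner and includes the bottom and top sides.

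A *station* consists of three consecutive horizontal unit edges of the bus. From left to right, they are the *in-port*, the *store* and the *out-port*. A *lane* is a sequence of stations leading from the bottom side to the top side, with each out-port directly below the next in-port. All lanes of a block have the same horizontal offset $s$ from their first in-port to their last out-port.

The block $B_0$ is the segment $[0,5]\times\{0\}$, with one station on $[1,4]$. It has one lane, with $s=2$.

From a block $B$ we build a block $\mathcal A(B;m,k,g)$ of *scale* $g$. Draw horizontal *floors* $F_0,\dots,F_m$, with $F_i$ at height $i(h+4g)$. Between $F_{i-1}$ and $F_i$, place a row of $k$ translates of $B$ with horizontal gaps $2g$. The row is at distance $2g$ from both floors and begins at abscissa $2g+(i-1)(s+2)$. All floors extend from abscissa 0 to $2g$ beyond the end of the last row.

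```
F_i      +----------------->-----------------
         |
         |        +------+-<-+   +------+-<-+
         |        | copy |   |   | copy |   |
         +---<----+------+   +-<-+------+   |
                                            |
F_{i-1}  ------------------>----------------+
```

The bus follows $F_{i-1}$ to the right and climbs the right side to the top of the row. It then passes through the copies from right to left, traversing each one backwards. Between two copies it goes left by $g$, up by $h$ and left by $g$. After the last copy it continues to the left side and climbs to $F_i$. It ends by traversing $F_m$.

Extend each lane of row $i$ by one station on $F_{i-1}$ and one on $F_i$. On an interior floor the stations required by the two adjacent rows coincide, because those rows are offset by $s+2$. The new block therefore has $k$ times as many lanes as $B$, with offset $m(s+2)+2$.

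Each new pair of facing ports is $2g$ apart and receives a *shuttle of scale $g$*. The shuttle consists of an *island*, which is a horizontal unit edge midway between the ports, and four vertical *rails*. Two rails lead down from the ends of the island to the ends of the lower port. The other two lead up to the upper port.

Define
$$B_l=\mathcal A(B_{l-1};2,2,2^l)\quad(1\le l\le j),\qquad B_*=\mathcal A(B_j;j,1,2^{j+1}).$$
The recursion gives the following facts.

- For $l\ge1$, $B_l$ has offset $8\cdot2^l-6$, height $8l2^l$, width between $5\cdot 2^l$ and $O(l2^l)$, and $O(4^l)$ bus edges.
- $B_*$ has offset $s_*\asymp j2^j$, width $\asymp j2^j$, height $\asymp j^22^j$, and $O(j4^j)$ bus edges.
- $B_*$ has $2^j$ lanes. Each lane has $O(j2^j/g)$ shuttles of each dyadic scale $g$, and consecutive scales differ by a factor of at most 2.
- The ports on the top and bottom of $B_l$ are at least $2^l$ from its vertical sides.

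Finally, stack an even number $I\asymp\rho^{1/2}j^{-5/2}$ of copies of $B_*$, with vertical gaps $G=2^{j+1}$. Mirror every second copy horizontally, and join consecutive buses by vertical wires. The bus now runs from $a=(0,0)$ to the upper left corner of the stack. Continue it left by $\sqrt\rho$ and then down to $b=(-\sqrt\rho,0)$.

The Euclidean distance between $a$ and $b$ is $\rho^{3/2}$. The Euclidean width and height of the drawing both have order $j\rho^{7/4}$.

**Step 2: The sites.** Give each port of a shuttle of scale $g$ the weight $2g+1$. Give every other unit edge of the bus weight 1. By the counts above, for large $j$,
$$\text{the bus in any block of scale }g\text{ has weight }O(j^2g^2)\le qg^2/4.\tag{10}$$
The entire bus has weight $O(Ij^24^j)=O(\rho^2/\sqrt j)\le\rho^2$.

Cut each edge into hops whose weights sum to the weight of the edge. For a vertical edge, use $q$ equal hops. A horizontal edge can be cut into any prescribed number $M\ge\rho$ of hops, since varying their lengths realizes every total weight in $[\rho/M,\rho)$. Put $K=j^2G$ and use:

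- $g\rho$ hops on a port of a shuttle of scale $g$;
- $K\rho$ hops on the first and last stores of each lane of $B_*$;
- $4\max\{g,g'\}\rho$ hops on a store between shuttles of scales $g$ and $g'$;
- $\rho$ hops on every other horizontal edge.

An edge *owns* the starting points of its hops. All these sites hold tokens, and $b$ is vacant.

An island of scale $g$ holds $g\rho$ tokens, including one at each end, spaced to have total weight 1. Each rail holds $qg-1$ tokens. When the rail is *extended*, they are equally spaced in its interior, so the rail has weight $g$. When it is *retracted*, their positions are contracted toward the island by a factor $g$. Initially all rails are retracted.

The number of tokens is
$$n\asymp I2^jK\rho\asymp\rho^3/\sqrt j.$$
The tokens in the first stores of the lanes form a constant fraction of them. We call these tokens the *payload*.

**Step 3: There are no shortcuts.** Extending the two rails on one side of a shuttle creates a *detour* around the corresponding port, consisting of a rail, the island and another rail. The detour and the port both have weight $2g+1$.

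**Lemma 5.** *Choose one side, up or down. Extend the rails on that side for any set of shuttles, and leave all other rails retracted. There is an admissible $\psi$ on all sites whose increments along the bus and along every detour equal the hop weights.*

*Proof.* On the bus and the detours, let $\psi$ be the cumulative weight. On a retracted rail, use the value at the adjacent end of the island. On an unattached island, use the value at one end of its port on the chosen side. The values on each shuttle then lie within the range of $\psi$ on its port on that side.

We prove (9) inside each block by induction. It holds on any straight stretch of the bus or of a detour, and in particular on $B_0$.

Divide a block of scale $g$ into the following parts: the boxes of its copies, the maximal straight segments of the remaining bus, and its own islands and rails. A rail includes the end of its island and, when extended, the end of its port. The function $\psi$ is admissible on each part. We claim that any two parts are in one of three situations:

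1. They are at least $g/2$ apart in the maximum norm of the grid.
2. They share a site, and either they are segments meeting end to end or perpendicularly, or one is a segment leaving the other's box perpendicularly to a side.
3. They belong to shuttles between the same floor and the same row, and they are at least 1 apart horizontally.

Boxes and bus segments that do not meet are at least $g$ apart. This follows from the spacing in Step 1, since each copy has width at least $g$ and height either 0 or at least $g$. Islands and retracted rails are at least $g-1\ge g/2$ from all floors, rows and side wires. An extended rail meets exactly one floor or box. It is at least $g/2$ from the other boxes and bus segments, by the last fact in Step 1. Shuttles on opposite sides of a floor or row are at least $g-1$ apart, because all extended rails point the same way. The remaining pairs of shuttle parts fall under case 2 or 3. This proves the claim.

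In case 1, (9) follows from (10) and $q\le\rho$. In case 2, the parts glue.

In case 3, let the two sites have horizontal distance $\delta\ge1$. If $\delta\ge g/2$, argue as in case 1. Otherwise, their ports on the chosen side lie on one straight stretch of the bus, within an interval of length $\delta+2$. For large $j$, their values therefore differ by at most
$$(\delta+2)(2G+1)\le\rho\delta^2.$$
This completes the induction.

The stack consists of copies of $B_*$ and wires in consecutive horizontal strips. Each strip has height at least $G$, and $\psi$ oscillates on it by at most $qG^2/4$. Adjacent parts glue. If $k\ge1$ strips separate two sites, their values differ by at most $(k+2)qG^2/4\le q(kG)^2$.

The final horizontal wire glues to the stack and to the final vertical wire. That vertical wire is at horizontal distance $\sqrt\rho$ from the stack. This suffices because the total weight is at most $\rho^2$. ∎

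**Step 4: Three operations.**

*Rotating the bus.* Advance along the bus, which vacates $a$ and fills $b$. Move the token at $b$ to the midpoint of $a$ and $b$, and then to $a$. No site is closer to this midpoint than $a$ and $b$ are. Lemma 1(b) therefore applies to the second step and to the reverse of the third. These three optimal steps rotate the bus tokens cyclically by one position, and each has price at most $\rho^{3/2}$. Reversing them rotates in the other direction.

*Moving rails.* Extend or retract any set of rails of scale $g$ at constant speed over $g\rho$ steps. In each step a token moves at most $1/\rho$ vertical grid units. Its Euclidean distance from every other token is at least the length of $1/(qg)$ such units. Since $2qg\le\rho$, Lemma 1(b) applies.

The rails of one scale hold $O(I4^jjq)$ tokens, and each token moves at most $\sqrt{q/\rho}$ per step in Euclidean distance. Every step therefore has price $O(j^3\rho^{3/2})$.

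*Swapping ports and islands.* Choose a side and a set of shuttles of scale $g$, and extend their rails on that side. Advance from $a$ to $b$ along the bus. Then perform the reverse of an advance along the path that takes all the detours. By Lemmas 1(a) and 5, both steps are optimal and have price at most $\rho^{3/2}$.

For each chosen shuttle, consider the cycle formed by the $g\rho$ sites owned by its port, one extended rail, the island and the other extended rail. The two steps rotate every such cycle by one position and fix all other tokens. After $g\rho+qg-1$ repetitions, each cycle has made a half-turn. This exchanges the contents of the port and the island, reversing their horizontal order. Now retract the rails. The whole operation takes $O(g\rho)$ steps.

We combine these operations as follows. Divide a store adjacent to a shuttle of scale $g$ into consecutive segments of $g\rho$ sites. Each segment can be brought into the port by rotating the bus through $kg\rho$ positions, for some integer $k$ with $|k|\le j^2$. Rotating, swapping and rotating back exchanges the segment with the island. All other bus and island tokens return to their places.

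A shuttle *fires* by making such an exchange with its lower store and then with its upper store. This transfers a prescribed lower segment to a prescribed upper segment and preserves its horizontal order. By treating the $O(j^2)$ values of $k$ in turn, any set of shuttles of scale $g$ can fire in $O(j^4g\rho)$ steps.

**Step 5: Moving the payload.** We run the same timetable in every lane. Split the first store into consecutive *batches* of $\rho$ tokens, numbered $0,\dots,K-1$ from left to right. In a store with room for $M$ batches, batch $\beta$ uses place $\beta\bmod M$.

Let $g_1,g_2,\dots$ be the shuttle scales along the lane. Put $t_1=0$, and let $t_{i+1}$ be the least multiple of $g_{i+1}$ that is at least $t_i+g_{i+1}$. Thus $t_{i+1}<t_i+2g_{i+1}$.

For each multiple $\beta$ of $g_i$ in $[0,K)$, shuttle $i$ fires in round $t_i+\beta$ and carries batches $\beta,\dots,\beta+g_i-1$. These batches occupy one segment in each adjacent store, because $g_i$ divides both capacities. An arbitrary batch $\beta$ is thus carried by shuttle $i$ in a round belonging to
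$$(t_i+\beta-g_i,\ t_i+\beta].$$

Consider the store between shuttles $i$ and $i+1$. Each batch leaves it strictly after arriving, since $t_{i+1}-g_{i+1}\ge t_i$. Batch $\beta$ leaves before round $t_i+\beta+2g_{i+1}$. The next batch to use its place arrives after round $t_i+\beta+M-g_i$. Since $M=4\max\{g_i,g_{i+1}\}\ge g_i+2g_{i+1}$, no arrival displaces any payload.

The whole payload therefore reaches the last stores within $K+2\sum_ig_i=O(j^22^j)$ rounds. Shuttles of scale $g$ fire only in rounds divisible by $g$, so the total number of steps is
$$\sum_gO(j^22^j/g)\cdot O(j^4g\rho)=O(j^7\rho^{7/4}).$$

The schedule ends on its initial set of positions and has diameter $D\asymp j\rho^{7/4}$. Every payload token has moved horizontally by between $(s_*-3)\rho$ and $(s_*-1)\rho$, which has order $D$. All prices are at most $p=O(j^3\rho^{3/2})$, so
$$\frac p{nD}\le Cj^{5/2}\rho^{-13/4}.$$

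Choose the least large multiple $j$ of 3 for which the right side is at most $\varepsilon$. Then $j=O(\log(1/\varepsilon))$ and $\rho=O((j^{5/2}/\varepsilon)^{4/13})$. For small $\varepsilon$, twice the number of steps is
$$O\big(j^{7+35/26}\varepsilon^{-7/13}\big)\le\varepsilon^{-7/13}\log^9(1/\varepsilon).$$
Lemma 2 completes the proof. ∎

### A.6 Deriving the Corollaries

Corollary 1 follows directly from Proposition 1 and Theorems 1 and 2.

For Corollary 2, use the chain from A.5, or the chain from A.3 when $d\ge4$. For the stated values of $T$, both satisfy $\mathbb E|X_T^{(1)}-X_0^{(1)}|\ge\beta$ for an absolute constant $\beta>0$.

Replace the label function by $\eta=\frac12+u$, where $u(x)$ is $L(x^{(1)}-a)$ clipped to $[-\frac12,\frac12]$. Let $f(x)=\mathbf 1\{x^{(1)}>a\}$, and put
$$A(a)=\mathbb P\big(f(X_T)\ne f(X_0)\big),\qquad B(a)=\mathbb P\Big(|X_0^{(1)}-a|<\frac1{2L}\Big).$$
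If $a$ is uniform on the projection of $\mathcal X$ to the first axis, then $A$ has mean at least $\beta$ and $B$ has mean at most $1/L$. Some $a$ therefore satisfies
$$A(a)-\tfrac12\beta L\,B(a)\ge\tfrac12\beta.$$
In particular, $B(a)\le2/(\beta L)$. Take $L=\beta^{-1}\max\{2,1/\theta\}$.

Since $\mu_T=\mu_0$, identity (1) becomes
$$\hat{\mathcal L}_T-\mathcal L_T=\mathbb E\big[|u(X_0)|-\sigma(X_T)u(X_0)\big]\ge A(a)-B(a)\ge\beta/2.$$
All couplings are bijections, so $\hat\eta_t(X_t)=\eta(X_0)$. Hence $\mathcal U_t\le B(a)/2\le\theta$ for every $t$. ∎
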